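\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{preview}{Preview}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Minimax Rates for Riesz Representers:\\
Optimality, Localization, and the Counterfactual Effective Dimension}
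\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge Riesz representers (KRRR) estimate the weights that debias a causal parameter, and are known to generalize at the rate of kernel ridge regression. That guarantee (i) assumes mean square continuity, (ii) is known to be optimal only for particular parameters, and (iii) loses a factor $h^{-2}$ when a causal function is localized with bandwidth $h$.

I determine the minimax rate, over kernel spaces of Sobolev type, for every formula $m$ that respects smoothness. Either the representer is known without data, or its minimax risk has order
$\min_J\{\eta_j^c|_{j=J}+n^{-1}\sum_{j\le J}(1+\|m(\cdot,\varphi_j)\|^2)\}$,
where $(\eta_j,\varphi_j)$ are the eigenpairs of the kernel and $c$ is the smoothness. KRRR with a truncated kernel attains this rate, as does ordinary KRRR in the polynomial case with $c\le2$. The regression rate holds exactly when mean square continuity holds on average over eigenfunctions. For general kernels the regression rate is not optimal, even for the average treatment effect. For causal functions, I improve the known rate by a power of $h$ and prove a matching lower bound.
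\end{abstract}

\section{Introduction}\label{sec:intro}

Riesz representers are the weights that remove regularization bias from estimates of causal parameters. Consider $\theta_0=\E\{m(W,\gamma_0)\}$, where $\gamma_0$ is a regression and the formula $m$ is linear in its second argument. The representer $\alpha_0$ solves $\E\{m(W,f)\}=\E\{\alpha_0(W)f(W)\}$ for all test functions $f$. The kernel ridge Riesz representer (KRRR) estimates it in a reproducing kernel Hilbert space (RKHS), and agrees on the training data with classical kernel balancing weights.

\citet{singh} proves that the squared generalization error of KRRR is $O_p\{n^{-bc/(bc+1)}\}$, where $b$ measures spectral decay and $c\in(1,2]$ measures smoothness. At $c=1$ his bound has a further logarithmic factor. The theorem assumes that $m$ is mean square continuous, which excludes derivatives. Its claim to optimality comes from the single formula that turns KRRR into regression. Singh leaves open whether there is a comprehensive lower bound, and whether the rate is optimal in general.

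My main contribution is the exact minimax rate, formula by formula, with no appeal to mean square continuity. For kernels of Sobolev type and formulas that respect smoothness, there are two cases. If the formula multiplies $f$ by a known function, there is nothing to estimate. Otherwise, the rate is set by the sum of the actual and counterfactual effective dimensions. Counterexamples show that neither the condition on the kernel nor the condition on the formula can be dropped. Singh's question therefore has a negative answer in full generality, and a positive answer under these two conditions.

There are two secondary contributions. The first is an oracle inequality for KRRR that holds in expectation, at every sample size and every penalty. It supplies the upper bounds in this paper and removes the logarithm at $c=1$. The second is the minimax rate for the localized representers of heterogeneous effects, which is faster than the known rate by a power of the bandwidth.

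Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:upper} gives the oracle inequality. Section~\ref{sec:minimax} gives the minimax rates and the counterexamples. Section~\ref{sec:proof} proves the main result by comparing two base densities. Section~\ref{sec:discussion} concludes.

\section{Related work}\label{sec:related}

The closest work is \citet{singh}. I study his estimator, and I use his counterfactual effective dimension and his bound on it under mean square continuity. He shows that this dimension controls the variance of KRRR; I show that it limits every estimator. \citet{cnss} and \citet{cnqs} bound the error of other estimators of the representer by critical radii, under mean square continuity. See \citet{ccf} for recent extensions of Riesz regression, and \citet{bruns} for its connection to sieve estimation. The truncated KRRR below is a ridge penalized sieve estimator of that kind. I am not aware of an earlier lower bound on the $L_2$ risk that covers a general formula.

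Sharp rates are known in several special cases, which I do not claim. For regression, see \citet{cdv} and \citet{fs}; there the logarithm at $c=1$ is known to be unnecessary. For density ratios, see \citet{kss} and \citet{nzp} for kernel upper bounds, and \citet{hm} for minimax rates over H\"older classes. The representer of an unweighted average derivative is minus a score. Its rate is that of a first derivative \citep{stone}; see \citet{wwy}, \citet{dou}, and \citet{bonis}. Theorem~\ref{thm:main} replaces arguments for individual formulas with one argument and one expression for the rate.

Two of my techniques are borrowed. The upper bound adds one observation and uses exchangeability and rank one updates, following \citet{mr} and the stability arguments of \citet{kl} and \citet{vz}. Mourtada and Rosasco use noise that is centered given the design. For KRRR the noise is itself a function of the design, so a further step is needed. Variance terms evaluated at the regularized solution appear in \citet{hkz}. The lower bound uses the van Trees inequality with a cosine prior, as in \citet{gl}. The comparison of two base densities, which makes it apply to a general formula, appears to be new.

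For heterogeneous effects, \citet{cns} give inference conditions in terms of the error of a localized representer. They and \citet{singh} bound that error by $h^{-2}$ times the global error. Theorem~\ref{thm:local} sharpens this step.

\section{Key assumptions and main results}\label{sec:problem}

\subsection{Warm up: Why regression lower bounds do not transfer}

A regression lower bound fixes the design and moves the regression function freely. A Riesz representer cannot be moved in this way, because the design determines it.

Take the average treatment effect (ATE), with $W=(D,X)$ and $m(w,f)=f(1,x)-f(0,x)$. If $\pi_0$ is the propensity score, then $\alpha_0(1,x)=1/\pi_0(x)$ and $\alpha_0(0,x)=-1/\{1-\pi_0(x)\}$. Hence
\begin{equation}\label{eq:ate}
\{\alpha_0(1,x)-1\}\{-\alpha_0(0,x)-1\}=1.
\end{equation}
Most elements of an RKHS ball violate \eqref{eq:ate} and are not the representer of any distribution. Other formulas impose other constraints. At the extreme, $m(w,f)=f(w)$ forces $\alpha_0=1$. A general lower bound must show that enough representers remain, without knowing the constraint explicitly.

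\subsection{RKHS notation}

I observe independent copies $W_1,\dots,W_n$ of $W\sim P$, with empirical mean $\E_n$. The norm of $L_2(P)$ is $\|\cdot\|_2$. The RKHS $H$ has kernel $k$ and feature map $\phi(w)=k(w,\cdot)$. An inner product without a subscript is that of $H$.

\begin{assumption}[Features]\label{a:rkhs}
$H$ is separable, $k(w,w)\le\kappa$, and $m(w,f)=\ip{f,\phi^{(m)}(w)}$ for $f\in H$. The maps $\phi$ and $\phi^{(m)}$ are measurable, and $\E\|\phi^{(m)}(W)\|_H^2<\infty$.
\end{assumption}

A Riesz representer is a function $\alpha_0\in L_2(P)$ with $\E\{m(W,f)\}=\E\{\alpha_0(W)f(W)\}$ for all $f\in H$. Let $T=\E\{\phi(W)\otimes\phi(W)\}$, with empirical version $\hat T$, and let $T^{(m)}=\E\{\phi^{(m)}(W)\otimes\phi^{(m)}(W)\}$. For $\lambda>0$, KRRR and its population version are
\[
\tilde\alpha=(\hat T+\lambda)^{-1}\E_n\{\phi^{(m)}(W)\},\qquad
\alpha_\lambda=(T+\lambda)^{-1}\E\{\phi^{(m)}(W)\}.
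\]
The actual and counterfactual effective dimensions are
\[
\cN(\lambda)=\mathrm{Tr}\{(T+\lambda)^{-1}T\},\qquad
\cN^{(m)}(\lambda)=\mathrm{Tr}\{(T+\lambda)^{-1}T^{(m)}\}.
\]
\emph{Mean square continuity} means that $\E\{m(W,f)^2\}\le\bar M\|f\|_2^2$ on $H$. Equivalently $T^{(m)}\preceq\bar MT$, which gives Singh's bound $\cN^{(m)}\le\bar M\cN$. I impose it only where stated.

\subsection{Key assumptions for minimax rates}

Section~\ref{sec:upper} needs nothing more. Minimax statements need a class of distributions, which I build around a reference probability $\nu$ satisfying Assumption~\ref{a:rkhs}. Write $\|\cdot\|_\nu$ and $\ip{\cdot,\cdot}_\nu$ for the norm and inner product of $L_2(\nu)$. Let $\eta_1\ge\eta_2\ge\dots>0$ and $(\varphi_j)$ be the eigenvalues and eigenfunctions of $k$ under $\nu$. I take $H$ to be infinite dimensional and densely embedded in $L_2(\nu)$, so that $(\varphi_j)$ and $(\eta_j^{1/2}\varphi_j)$ are orthonormal bases of $L_2(\nu)$ and $H$.

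Fix $c\ge1$. The space $H^c\subset H$ has norm $\|f\|_c^2=\sum_j\eta_j^{-c}\ip{f,\varphi_j}_\nu^2$. Since $\eta_1\le\kappa$,
\begin{equation}\label{eq:sup}
\textstyle\sum_j\eta_j^c\varphi_j(w)^2\le\kappa^c,\qquad \|f\|_\infty\le\kappa^{c/2}\|f\|_c.
\end{equation}

\begin{definition}[Class of distributions]
$\cP$ consists of the distributions $P$ with $1/2\le \mathrm dP/\mathrm d\nu\le2$ that have a Riesz representer satisfying $\|\alpha_0\|_c\le R$.
\end{definition}

The density is not required to be smooth. Constants hidden in $\lesssim$ and $\asymp$ may depend on fixed objects such as $(k,m,\nu,c,R)$. They do not depend on $P$, on $n$, or on tuning parameters.

\begin{assumption}[Sobolev type space]\label{a:space}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $1\in H^c$, and $\|fg\|_c\lesssim\|f\|_c\|g\|_c$ for $f,g\in H^c$.
\item $\eta_j\lesssim\eta_{2j}$.
\item $\liminf_{J\to\infty}J^{-1}\sum_{j\le J}\|f\varphi_j\|_\nu^2>0$ for each nonzero $f\in H^c$.
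\end{enumerate}
\end{assumption}

Part (i) says that products of smooth functions are smooth. Part (ii) allows polynomial decay, with or without logarithmic factors. Part (iii) says that the eigenfunctions do not avoid any region.

For examples, let $w=(d,x)$ with $d$ in a finite set, let $\nu$ be uniform, and let $k(w,w')=1_{d=d'}k_X(x,x')$. On the torus $\T^p$, the kernel with \emph{spectrum} $\eta(\cdot)$ is $k_X(x,x')=\sum_{\omega\in\mathbb Z^p}\eta(\omega)\cos\{2\pi\omega^\top(x-x')\}$. Write $\ip\omega=(1+|\omega|^2)^{1/2}$. The \emph{periodic Sobolev kernel} of order $\sigma>p/2$ has $\eta(\omega)=\ip\omega^{-2\sigma}$. For it, $\eta_j\asymp j^{-2\sigma/p}$ and $H^c$ is the Sobolev space of order $s=c\sigma$.

\begin{lemma}[Kernels of Sobolev type]\label{l:kernels}
Assumption~\ref{a:space} holds for all $c\ge1$ if $k_X$ is a periodic Sobolev kernel or a tensor product of such kernels. It holds for $c=1$ if $k_X$ is a Mat\'ern kernel on $[0,1]^p$.
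\end{lemma}

Next I turn to the formula. Write $Mf=m(\cdot,f)$. Given $g\in L_2(\nu)$, let $M^*g$ be the element of $L_2(\nu)$, when there is one, such that $\ip{M^*g,f}_\nu=\ip{g,Mf}_\nu$ for all $f\in H$. If $q$ is bounded above and away from zero and $M^*q$ exists, then the distribution with density proportional to $q$ has representer
\begin{equation}\label{eq:ratio}
\alpha_q=(M^*q)/q.
\end{equation}
In particular, the representer under $\nu$ is $\alpha_\nu=M^*1$.

\begin{definition}[Total effective dimension]
Let
\[
\cD(J)=\sum_{j\le J}(1+\|M\varphi_j\|_\nu^2),\qquad
\cD^*(J)=\sum_{j\le J}(1+\|M^*\varphi_j\|_\nu^2).
\]
\end{definition}

Under $\nu$, the sum $\cN(\lambda)+\cN^{(m)}(\lambda)$ equals $\sum_j\frac{\eta_j}{\eta_j+\lambda}(1+\|M\varphi_j\|_\nu^2)$. Thus $\cD(J)$ is the sum of the two effective dimensions, with a hard cutoff in place of the ridge weights.

\begin{assumption}[The formula respects smoothness]\label{a:formula}
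$M^*1$ and each $M^*\varphi_j$ belong to $H^c$. There is an integer $K$ such that, for all $J$,
\[
\text{(i) }\sum_{j\le J}\|M^*\varphi_j\|_c^2\le K\eta_J^{-c}\cD^*(J),\qquad
\text{(ii) }\cD(J)\le K\cD^*(KJ).
\]
\end{assumption}

The formula may amplify high frequencies, as a derivative does. The assumption limits how far it moves energy between frequencies. It asks for no invertibility or nondegeneracy.

\begin{lemma}[Formulas that respect smoothness]\label{l:formulas}
Under Assumptions~\ref{a:rkhs} and~\ref{a:space}, either of the following implies Assumption~\ref{a:formula}.
\begin{enumerate}[label=(\alph*),nosep]
\item Mean square continuity holds under $\nu$, and $M^*$ maps $H^c$ into $H^c$.
\item The kernel is periodic Sobolev, and $M$ is a finite sum of finite products of the following: matrices acting on $d$, multiplications by $C^\infty$ functions, compositions with $C^\infty$ diffeomorphisms of $\T^p$, and Fourier multipliers of polynomial growth.
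\end{enumerate}
\end{lemma}

The multipliers in (b) include derivatives, convolutions with finite measures, and averages over coordinates. For ATE, $M^*g(d,x)=(2d-1)\{g(0,x)+g(1,x)\}$, so (a) applies to each kernel in Lemma~\ref{l:kernels}. Appendix~\ref{app:problem} proves both lemmas.

\subsection{Preview of main results}

Call the formula \emph{trivial} if $Mf=\alpha_\nu f$ in $L_2(\nu)$ for all $f\in H$. Then every $P\in\cP$ has the same known representer. A nonzero contrast, meaning $M\neq0$ and $M1=0$, is never trivial.

\begin{preview}[Main theoretical result]
Under Assumptions~\ref{a:rkhs}--\ref{a:formula}, every nontrivial formula has minimax risk of order $\min_J\{\eta_J^c+\cD(J)/n\}$. See Theorem~\ref{thm:main}.
\end{preview}

\begin{preview}[Main corollary]
If also $\eta_j\asymp j^{-b}$, the minimax rate is never faster than $n^{-bc/(bc+1)}$, and it equals that rate if and only if $\cD(J)\lesssim J$. See Corollary~\ref{c:poly}.
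\end{preview}

\begin{preview}[Causal functions]
For Sobolev smoothness $s$ in dimension $p\ge2$, the rate $h^{-2}n^{-2s/(2s+p)}$ for localized representers can be multiplied by $h^{2s/(2s+p)}$. See Theorem~\ref{thm:local} for the exact rate.
\end{preview}

\section{Generalization error without mean square continuity}\label{sec:upper}

The noise in KRRR is the imbalance of a single observation at the population weights,
\[
\xi=\phi^{(m)}(W)-\alpha_\lambda(W)\phi(W)-\lambda\alpha_\lambda ,\qquad \E(\xi)=0.
\]
Define $\cV(\lambda)=\E\ip{\xi,(T+\lambda)^{-1}\xi}$ and
\[
\|f\|_\lambda^2=\|f\|_2^2+\lambda\|f\|_H^2,\qquad
\eps=\frac{\kappa+\lambda}{n\lambda},\qquad
C_\eps=(1+\eps)^6(1+2\sqrt\eps)^2.
\]
A variance is at most the corresponding second moment, so
\begin{equation}\label{eq:V}
\cV(\lambda)\le2\cN^{(m)}(\lambda)+2\kappa\|\alpha_\lambda\|_H^2\,\cN(\lambda).
\end{equation}
The proofs for this section are in Appendix~\ref{app:upper}.

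\begin{theorem}[Oracle inequality]\label{thm:upper}
Under Assumption~\ref{a:rkhs}, for all $n\ge1$ and $\lambda>0$,
\[
\E\|\tilde\alpha-\alpha_\lambda\|_\lambda^2\le C_\eps\cV(\lambda)/n.
\]
Consequently, whenever a Riesz representer $\alpha_0$ exists,
\[
\E\|\tilde\alpha-\alpha_0\|_2^2\le\min_{\alpha\in H}\{\|\alpha-\alpha_0\|_2^2+\lambda\|\alpha\|_H^2\}+C_\eps\cV(\lambda)/n.
\]
\end{theorem}

Singh's target is a minimizer $\alpha_H$ of $\|\alpha-\alpha_0\|_2$ over $H$. When $H$ is dense, it exists only if $\alpha_0\in H$. Theorem~\ref{thm:upper} does not need it. When it does exist, I obtain the following.

\begin{corollary}[Rates under a source condition]\label{c:source}
Suppose Assumption~\ref{a:rkhs} holds and $\alpha_H=T^{(c-1)/2}g$, with $\|g\|_H\le R$ and $c\in[1,2]$. Then $\|\alpha_\lambda-\alpha_H\|_\lambda^2\le R^2\lambda^c$, and
\[
\E\|\tilde\alpha-\alpha_H\|_2^2\le2R^2\lambda^c+4C_\eps\{\cN^{(m)}(\lambda)+\kappa^cR^2\cN(\lambda)\}/n.
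\]
\end{corollary}

Under Singh's assumptions, $\cN^{(m)}\le\bar M\cN\lesssim\lambda^{-1/b}$. The choice $\lambda=n^{-b/(bc+1)}$ keeps $\eps$ bounded and gives $n^{-bc/(bc+1)}$ for every $c\in[1,2]$, in expectation and with no logarithm. When $H$ is finite dimensional, $\lambda=1/n$ gives $1/n$.

The next result shows that the first bound of Theorem~\ref{thm:upper} is asymptotically an equality as $\eps\to0$. I use it for causal functions.

\begin{proposition}[Linearization]\label{p:linear}
Under Assumption~\ref{a:rkhs}, if $\eps\le1$ then, for an absolute constant $C$,
\[
\E\|\tilde\alpha-\alpha_\lambda-(T+\lambda)^{-1}\E_n(\xi)\|_\lambda^2\le C\eps\,\cV(\lambda)/n.
\]
\end{proposition}

\section{Minimax rates for general formulas}\label{sec:minimax}

\subsection{Main result}

\begin{theorem}[Exact rate]\label{thm:main}
Suppose Assumptions~\ref{a:rkhs}--\ref{a:formula} hold, $R>\|\alpha_\nu\|_c$, and the formula is not trivial. Then for all large $n$,
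\[
\inf_{\hat\alpha}\sup_{P\in\cP}\E\|\hat\alpha-\alpha_0\|_2^2\ \asymp\ \rho_n:=\min_{J\ge1}\Big\{\eta_J^c+\frac{\cD(J)}n\Big\}.
\]
More precisely, there is $c_*>0$ such that every estimator satisfies
\[
\sup_{P\in\cP}\Pb(\|\hat\alpha-\alpha_0\|_2^2\ge c_*\rho_n)\ge c_*.
\]
If $J$ attains the minimum, then KRRR with kernel $k_J(w,w')=\sum_{j\le J}\eta_j^c\varphi_j(w)\varphi_j(w')$ and penalty $\lambda=\eta_J^c+1/n$ attains the rate.
\end{theorem}

Section~\ref{sec:proof} contains the proof. The other results of this section are proved in Appendix~\ref{app:minimax}. Truncation accommodates irregular growth of $\cD$ and smoothness $c>2$. In the usual polynomial setting, it is unnecessary.

\begin{corollary}[Polynomial decay]\label{c:poly}
Suppose the conditions of Theorem~\ref{thm:main} hold and $\eta_j\asymp j^{-b}$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\rho_n\gtrsim n^{-bc/(bc+1)}$. The two sides have the same order if and only if $\cD(J)\lesssim J$.
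\item If $\cD(J)\asymp J^a$, then $\rho_n\asymp n^{-bc/(bc+a)}$. If also $c\le2$, then KRRR with the original kernel $k$ and $\lambda=n^{-b/(bc+a)}$ attains this rate.
\end{enumerate}
\end{corollary}

\begin{remark}[A comprehensive lower bound]
Suppose in addition that mean square continuity holds under $\nu$ and $c\le2$. Then $a=1$. By Lemma~\ref{l:change} below, the members of $\cP$ satisfy Singh's continuity, smoothness, and spectral conditions with uniform constants. The lower bound thus applies to his larger class. His rate for $c>1$, and its logarithm-free version for $c=1$, are optimal for each such formula separately.
\end{remark}

\begin{example}[Sobolev rates]\label{ex:rates}
Take the periodic Sobolev kernel, with $s=c\sigma$. Each formula below is a nonzero contrast covered by Lemma~\ref{l:formulas}(b). Here $t$ is a smooth diffeomorphism other than the identity, $\Pi$ is a probability on $\T^p$ other than the point mass at zero, $\zeta$ is a nonzero smooth weight, and $r\ge1$.
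\begin{center}\small
\begin{tabular}{llll}
\toprule
Parameter & $m(w,f)$ & $\cD(J)\asymp$ & Minimax rate\\
\midrule
ATE & $f(1,x)-f(0,x)$ & $J$ & $n^{-2s/(2s+p)}$\\
Policy effect & $f\{t(x)\}-f(x)$ & $J$ & $n^{-2s/(2s+p)}$\\
Random shift & $\int f(x+u)\,\mathrm d\Pi(u)-f(x)$ & $J$ & $n^{-2s/(2s+p)}$\\
Average derivative & $\zeta(x)\partial_1^rf(x)$ & $J^{1+2r/p}$ & $n^{-2s/(2s+2r+p)}$\\
Partial mean slope & $\int\partial_1f(x_1,u)\,\mathrm du$ & $J+J^{3/p}$ & $n^{-2s/\{2s+\max(p,3)\}}$\\
\bottomrule
\end{tabular}
\end{center}
In the last two rows, Assumption~\ref{a:rkhs} holds if $\sigma>r+p/2$ and $\sigma>3/2$, respectively. The values of $\cD(J)$ come from summing over $|\omega|\lesssim J^{1/p}$. In the last row, only the frequencies $(\omega_1,0,\dots,0)$ contribute to $M$. That formula is not mean square continuous, yet it has the regression rate when $p\ge3$.
\end{example}

\subsection{Where optimality fails}

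Singh's assumptions alone do not imply a lower bound. Constraints such as \eqref{eq:ate} can make the problem almost parametric.

\begin{proposition}[Counterexamples]\label{p:counter}
Fix $b>1$, $c\in[1,2]$, and $\iota>0$. In each case below there is a bounded kernel with $\eta_j\asymp j^{-b}$, a nontrivial mean square continuous formula, and an estimator with risk $O(n^{-1+\iota})$.
\begin{enumerate}[label=(\alph*),nosep]
\item The formula is ATE. The bound is uniform over all distributions that satisfy mean square continuity and $\|\alpha_H\|_H\le R$, and hence over Singh's whole class.
\item The formula is ATE, and the bound is uniform over $\cP$. Assumptions~\ref{a:rkhs}--\ref{a:formula} hold, except for the product inequality in Assumption~\ref{a:space}(i).
\item The formula is a policy effect, and the bound is uniform over $\cP$. Assumptions~\ref{a:rkhs} and~\ref{a:space} hold.
\end{enumerate}
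\end{proposition}

\subsection{Causal functions}

A heterogeneous effect at $x_1^*$ uses the formula $\ell_h(w)m(w,f)$, where $\ell_h(w)=h^{-1}\mathcal K\{(x_1-x_1^*)/h\}$. When $m$ leaves $x_1$ unchanged, its representer is $\ell_h\alpha_0$. I take $\mathcal K$ to be bounded, supported on $[-1,1]$, and bounded away from zero on $[-1/2,1/2]$.

\begin{theorem}[Exact rate after localization]\label{thm:local}
Take the periodic Sobolev kernel of order $\sigma$ in dimension $p\ge2$, and let $s=c\sigma$ with $c\in[1,2]$. Suppose Assumption~\ref{a:rkhs} and the condition in Lemma~\ref{l:formulas}(a) hold, and $R>\|\alpha_\nu\|_c$. Suppose that, for some $j_0$, the function $M^*\varphi_{j_0}-\alpha_\nu\varphi_{j_0}$ is nonzero at a point $w^*$ whose first covariate is $x_1^*$. If $h=h_n\to0$, then for all large $n$,
\[
\inf_{\hat\beta}\sup_{P\in\cP}\E\|\hat\beta-\ell_h\alpha_0\|_2^2\asymp
\min\Big\{h^{-2}(h/n)^{\frac{2s}{2s+p}},\ h^{-1}n^{-\frac{2s-1}{2s+p-1}}\Big\}.
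\]
The estimator $\ell_h\tilde\alpha$ attains the rate with $\lambda=F^{-2\sigma}$, where $F^{2s+p-1}\max(1,hF)=n$.
\end{theorem}

The condition at $w^*$ says that the formula is not trivial there. For ATE it holds at every point, since $g=1_{d=1}$ gives $M^*g-\alpha_\nu g=-1$. For a policy effect it holds wherever $t(x^*)\ne x^*$, since $M^*g-\alpha_\nu g$ is a positive Jacobian times $g\circ t^{-1}-g$.

\begin{remark}[Comparison]
Singh's rate for $\ell_h\tilde\alpha$ is $h^{-2}n^{-2s/(2s+p)}$ when $c>1$. The first term of the minimum is $h^{2s/(2s+p)}$ times that rate. The only change to the estimator is a smaller penalty. The inference conditions of \citet{cns} that involve the mean square error of the localized representer relax by the same factor.
\end{remark}

\section{Proof via two base densities}\label{sec:proof}

By \eqref{eq:ratio}, perturbing a density $q$ by $g$ changes the representer by
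\begin{equation}\label{eq:perturb}
\alpha_{q+g}-\alpha_q=\frac{M^*g-\alpha_qg}{q+g}.
\end{equation}
At a given $q$, the numerator may be small for most $g$. However, the numerators at two base densities differ by a multiplication operator, so they cannot both be small.

The proof has three parts: (i) construct the two bases (Lemma~\ref{l:two}); (ii) turn the size of the numerator into a lower bound (Proposition~\ref{p:lower}); (iii) transfer effective dimensions from $\nu$ to $P$ for the upper bound (Lemma~\ref{l:change}). Appendix~\ref{app:proof} proves these three statements.

\begin{lemma}[Two base densities]\label{l:two}
Under the conditions of Theorem~\ref{thm:main}, some $j_0$ has $M^*\varphi_{j_0}\ne\alpha_\nu\varphi_{j_0}$. For any such $j_0$ and small enough $t>0$, the functions $q_0=1$ and $q_1=1+t\varphi_{j_0}$ satisfy
\[
\|q_i-1\|_\infty\le1/8,\qquad 1/q_i\in H^c,\qquad\|\alpha_{q_i}\|_c<R.
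\]
The operators $A_ig=M^*g-\alpha_{q_i}g$ satisfy $A_0g-A_1g=\Delta g$, where
\[
\Delta=t(M^*\varphi_{j_0}-\alpha_\nu\varphi_{j_0})/q_1
\]
is a nonzero element of $H^c$.
\end{lemma}

In particular, for any bounded weight $\ell$ and any functions $e_j$ in the domain of $M^*$,
\begin{equation}\label{eq:two}
\max_{i\in\{0,1\}}\sum_j\|\ell A_ie_j\|_\nu^2\ge\frac14\sum_j\|\ell\Delta e_j\|_\nu^2.
\end{equation}

\begin{proposition}[Nonasymptotic lower bound]\label{p:lower}
In the setting of Lemma~\ref{l:two}, there is $c_1>0$ with the following property. Let $\ell$ be bounded, let $e_1,\dots,e_N$ be orthonormal in $L_2(\nu)$, and let $S\ge n$ satisfy
\[
\sum_j(\|e_j\|_c^2+\|M^*e_j\|_c^2)\le S,\qquad\Big\|\sum_j|e_j|\Big\|_\infty^2\le S.
\]
Then every estimator $\hat\beta$ satisfies
\[
\sup_{P\in\cP}\Pb\Big(\|\hat\beta-\ell\alpha_0\|_\nu^2\ge\frac{c_1}S\max_{i\in\{0,1\}}\sum_j\|\ell A_ie_j\|_\nu^2\Big)\ge c_1.
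\]
\end{proposition}

\begin{lemma}[Change of measure]\label{l:change}
Under Assumption~\ref{a:rkhs}, each $P\in\cP$ has $T_\nu/2\preceq T\preceq2T_\nu$ and $T^{(m)}\preceq2T^{(m)}_\nu$, where the subscript denotes operators under $\nu$. Moreover,
\[
\cN(\lambda)+\cN^{(m)}(\lambda)\le4\sum_j\frac{\eta_j}{\eta_j+\lambda}(1+\|M\varphi_j\|_\nu^2).
\]
For the kernel $k_J$, the corresponding sum of effective dimensions is at most $4\cD(J)$. If $c\le2$, then $\alpha_0=T^{(c-1)/2}g$ with $\|g\|_H\le\sqrt2R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\cP$, the norms $\|\cdot\|_2$ and $\|\cdot\|_\nu$ agree up to a factor $\sqrt2$.
\begin{enumerate}
\item \emph{Upper bound.} The RKHS of $k_J$ is the span of $\varphi_1,\dots,\varphi_J$ with norm $\|\cdot\|_c$. By \eqref{eq:sup}, $k_J(w,w)\le\kappa^c$, so $\eps\le1+\kappa^c$. Evaluating at the $L_2(\nu)$ projection of $\alpha_0$ onto the span,
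\[
\min_\alpha\{\|\alpha-\alpha_0\|_2^2+\lambda\|\alpha\|_c^2\}\le2\eta_J^cR^2+\lambda R^2\le3\lambda R^2.
\]
The minimizer is $\alpha_\lambda$, so $\|\alpha_\lambda\|_c^2\le3R^2$. Then \eqref{eq:V} and Lemma~\ref{l:change} give $\cV(\lambda)\lesssim\cD(J)$. By Theorem~\ref{thm:upper}, the risk is $\lesssim\lambda+\cD(J)/n\lesssim\rho_n$.

\item \emph{Critical dimension.} For the lower bound, let $J$ now be the least integer with $\cD^*(J)\ge n\eta_J^c$. It tends to infinity with $n$. Put $J'=\lfloor(J-1)/K\rfloor$. Assumption~\ref{a:formula}(ii) and minimality give
\[
\cD(J')\le K\cD^*(J-1)<Kn\eta_{J-1}^c.
\]
By Assumption~\ref{a:space}(ii), $\rho_n\le\eta_{J'}^c+K\eta_{J-1}^c\lesssim\eta_J^c$.

\item \emph{One of the bases is hard.} Let $B=\max_i\sum_{j\le J}\|A_i\varphi_j\|_\nu^2$. By \eqref{eq:two} and Assumption~\ref{a:space}(iii), $B\gtrsim J$ for large $n$. Since $M^*\varphi_j=A_0\varphi_j+\alpha_\nu\varphi_j$,
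\[
\cD^*(J)\le J+2B+2\|\alpha_\nu\|_\infty^2J\lesssim B.
\]

\item \emph{Conclusion.} Take $\ell=1$, $e_j=\varphi_j$ for $j\le J$, and $S=(1+\kappa^c)(1+K)\eta_J^{-c}\cD^*(J)$. The choice of $J$ gives $S\ge n$. Assumption~\ref{a:formula}(i) gives the first displayed condition of Proposition~\ref{p:lower}. The second holds because Cauchy--Schwarz and \eqref{eq:sup} give $(\sum_{j\le J}|\varphi_j|)^2\le\kappa^cJ\eta_J^{-c}$. The resulting threshold is $c_1B/S\gtrsim\eta_J^c\gtrsim\rho_n$.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}\label{sec:discussion}

For kernels of Sobolev type and nontrivial formulas that respect smoothness, the actual and counterfactual effective dimensions together determine how well any method can estimate a Riesz representer. Mean square continuity is one sufficient condition for their sum to have the order familiar from regression. Outside this setting, the constraints that a formula places on its representer can make estimation much easier.

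Three limitations remain. The tuning uses knowledge of the smoothness. The upper bounds are in expectation, so they do not replace the exponential tail bound that Singh proves under his assumptions. Finally, I do not characterize the minimax rate when Assumption~\ref{a:space} or~\ref{a:formula} fails. In particular, the Gaussian kernel is covered by Section~\ref{sec:upper} but not by the lower bounds.

\appendix

\section{Proofs deferred from Section~\ref{sec:problem}}\label{app:problem}

\begin{proof}[Proof of Lemma~\ref{l:kernels}]
Consider the periodic kernels first. The weight $v(\omega)=\eta(\omega)^c$ satisfies $v*v\lesssim v$. For a Sobolev spectrum, this holds because $v$ is summable and one of $\omega'$ and $\omega-\omega'$ has length at least $|\omega|/2$. The property passes to tensor products. Cauchy--Schwarz on the Fourier coefficients of $fg$ then gives (i).

The maps that replace $\omega_1$ by $2\omega_1$ and by $2\omega_1+1$ are injective, have disjoint ranges, and reduce $\eta(\omega)$ by at most a constant factor. This gives (ii). List the sines and cosines of each frequency consecutively, for all $d$. Then $\sum_{j\le J}\varphi_j^2=J+O(1)$ uniformly, which gives (iii) for any positive summable spectrum.

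For the Mat\'ern kernel, $H$ is a finite sum of copies of a Sobolev space of order $\sigma>p/2$ on the cube. It is classical that this space is an algebra and that $\eta_j\asymp j^{-2\sigma/p}$. For (iii), choose a cube $U$ on which $|f|$ is bounded below. For large $J$, the cube carries $N\asymp J$ disjoint rescaled bumps $e$ with $\|e\|_\nu=1$ and $\|e\|_H^2\lesssim N^{2\sigma/p}$. Taking $N/J$ small makes $\eta_J\|e\|_H^2\le1/2$, so $\sum_{j\le J}\ip{e,\varphi_j}_\nu^2\ge1/2$. Summing over the bumps, Bessel's inequality gives $\sum_{j\le J}\|1_U\varphi_j\|_\nu^2\ge N/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:formulas}]
(a) The defining identity of $M^*$ shows that its graph is closed in $H^c\times H^c$. Hence $M^*$ is bounded on $H^c$, and $\|M^*\varphi_j\|_c^2\lesssim\eta_j^{-c}$. Both conditions follow from $\cD^*(J)\ge J$ and $\cD(J)\le(1+\bar M)J$. Of Assumption~\ref{a:space}, this argument uses only $1\in H^c$.

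(b) Represent an operator $A$ by its Fourier blocks $A(\omega',\omega)$, which are matrices in $d$. Let $\mathcal O$ be the class of operators with two properties. First, the blocks grow at most polynomially in $\ip\omega+\ip{\omega'}$. Second, for some $L\ge1$ and every $N$, they are $O\{(\ip\omega+\ip{\omega'})^{-N}\}$ when $\ip{\omega'}/\ip\omega\notin[1/L,L]$.
\begin{enumerate}
\item \emph{Generators.} Matrices in $d$ and Fourier multipliers are block diagonal. Multiplication by a smooth function has blocks that decay faster than any power of $|\omega-\omega'|$, so $L=2$ works. Composition with a diffeomorphism $t$ has entries $\int\exp[2\pi i\{\omega^\top t(x)-\omega'^\top x\}]\,\mathrm dx$. For large $L$ and a ratio outside $[1/L,L]$, the gradient of the phase has length $\gtrsim\ip\omega+\ip{\omega'}$. Its higher derivatives are $O(\ip\omega+\ip{\omega'})$. Repeated integration by parts gives the required decay.

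\item \emph{Closure.} The class is closed under sums and adjoints. A product has blocks $\sum_{\omega'}A(\omega'',\omega')B(\omega',\omega)$. Take a common $L$. Terms with $\ip{\omega'}>L\max(\ip\omega,\ip{\omega''})$ decay rapidly, and the others have a polynomially bounded sum. If $\ip{\omega''}>L^2\ip\omega$, then each $\omega'$ has either $\ip{\omega'}<\ip{\omega''}/L$ or $\ip{\omega'}\ge\ip{\omega''}/L>L\ip\omega$. In both cases one factor decays faster than any power of the largest of the three frequencies. The case $\ip\omega>L^2\ip{\omega''}$ is symmetric. Thus $M$ and its formal adjoint lie in $\mathcal O$. The formal adjoint agrees with $M^*$ on smooth functions, because $M:H\to L_2(\nu)$ is bounded and trigonometric polynomials are dense in $H$.

\item \emph{Conclusion.} The frequency $\omega_j$ of $\varphi_j$ has $\ip{\omega_j}^p\asymp j$. So for $A\in\mathcal O$ there is an integer $K'$ such that $A\varphi_j$ equals its projection onto $\varphi_1,\dots,\varphi_{K'j}$ plus a remainder of bounded $H^c$ norm. With $A=M^*$, this gives $\|M^*\varphi_j\|_c^2\lesssim\eta_j^{-c}\|M^*\varphi_j\|_\nu^2+1$, and hence (i). With $A=M$, it gives
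\[
\sum_{j\le J}\|M\varphi_j\|_\nu^2\le\sum_{j\le J}\sum_{i\le K'J}\ip{\varphi_j,M^*\varphi_i}_\nu^2+O(J)\lesssim\cD^*(K'J),
\]
and hence (ii).\qedhere
\end{enumerate}
\end{proof}

\section{Proofs deferred from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Adding one observation}

Let $W_0$ be a further independent copy of $W$. Write $\phi_i$ and $\xi_i$ for the values of $\phi$ and $\xi$ at $W_i$. Set
\[
T_\lambda=T+\lambda,\quad\|y\|_*^2=\ip{y,T_\lambda^{-1}y},\quad G_0=\hat T+\lambda,\quad G=G_0+n^{-1}\phi_0\otimes\phi_0.
\]
The operator $G$ is symmetric in $W_0,\dots,W_n$, and $G^{-1}\preceq G_0^{-1}\preceq\lambda^{-1}$. For a square integrable random element $f$ of $H$, define the norms
\[
|f|_\ins^2=\E\{f(W_0)^2+\lambda\|f\|_H^2\},\qquad|f|_\out^2=\E\ip{f,T_\lambda f}=\E\|f\|_\lambda^2.
\]
Assumption~\ref{a:rkhs} makes every random element below square integrable.

\begin{lemma}[Exchangeability]\label{l:exch}
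\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $f$ depends only on $W_1,\dots,W_n$, then $|f|_\ins=|f|_\out$.
\item If $f$ is symmetric in $W_0,\dots,W_n$, then $|f|_\ins^2\le\E\ip{f,Gf}$.
\item $|G_0^{-1}f|_\ins\le(1+\eps)|G^{-1}f|_\ins$.
\item $\max(|f|_\ins^2,|f|_\out^2)\le n\eps\lambda\,\E\|f\|_H^2\le n\eps|f|_\out^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is independence. For (b), symmetry gives $\E f(W_0)^2=(n+1)^{-1}\E\sum_{i=0}^nf(W_i)^2$. For (c), let $g=G^{-1}f$. Then
\[
G_0^{-1}f=G_0^{-1}Gg=g+n^{-1}g(W_0)G_0^{-1}\phi_0.
\]
The last term has absolute value at most $\eps|g(W_0)|$ at $W_0$, and $H$ norm at most $\eps\|g\|_H$. Part (d) follows from $f(w)^2\le\kappa\|f\|_H^2$ and $\kappa+\lambda=n\eps\lambda$.
\end{proof}

\begin{lemma}[Resolvent moments]\label{l:resolvent}
For fixed $y\in H$, $\E\ip{y,G_0^{-1}y}\le(1+\eps)^2\|y\|_*^2$. If $\eps\le1$, then also $|(G_0^{-1}-T_\lambda^{-1})y|_\out^2\le12\eps\|y\|_*^2$.
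\end{lemma}

\begin{proof}
Let $Q=\E\ip{y,G_0^{-1}y}$. Parts (a), (c), and (b) of Lemma~\ref{l:exch} give
\[
|G_0^{-1}y|_\out^2\le(1+\eps)^2\E\ip{y,G^{-1}y}\le(1+\eps)^2Q.
\]
By Cauchy--Schwarz, $Q\le\|y\|_*|G_0^{-1}y|_\out\le(1+\eps)\|y\|_*Q^{1/2}$. This is the first claim.

Next, take expectations in $\ip{y,G_0^{-1}y}\ge2\ip{y,f}-\ip{f,G_0f}$ with $f=T_\lambda^{-1}y$, to get $Q\ge\|y\|_*^2$. Therefore
\[
|(G_0^{-1}-T_\lambda^{-1})y|_\out^2=|G_0^{-1}y|_\out^2-2Q+\|y\|_*^2\le\{(1+\eps)^2-1\}Q\le12\eps\|y\|_*^2.\qedhere
\]
\end{proof}

\subsection{Oracle inequality and linearization}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $z_0=n^{-1}\sum_{i=1}^n\xi_i$ and $z=z_0+\xi_0/n$. Then $u_0=G_0^{-1}z_0$ equals $\tilde\alpha-\alpha_\lambda$, and $u=G^{-1}z$ is symmetric. Define
\[
v^2=\cV(\lambda)/n,\qquad\varsigma^2=n^{-1}\E\ip{\xi_0,G_0^{-1}\xi_0},\qquad B^2=\E\ip{u,Gu}.
\]
Since $\xi_0$ is independent of $G_0$, Lemma~\ref{l:resolvent} gives $\varsigma\le(1+\eps)v$. Lemma~\ref{l:exch}(b) gives $\E u(W_0)^2\le|u|_\ins^2\le B^2$.
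\begin{enumerate}
\item \emph{In sample error.} Rearranging $Gu=z$,
\begin{equation}\label{eq:update}
u=u_0+n^{-1}G_0^{-1}\{\xi_0-u(W_0)\phi_0\}.
\end{equation}
By symmetry, $B^2=\E\ip{z,u}=(1+1/n)\E\ip{\xi_0,u}$. Independence and $\E(\xi_0)=0$ give $\E\ip{\xi_0,u_0}=0$. Also $\ip{\xi_0,G_0^{-1}\phi_0}^2\le(\kappa/\lambda)\ip{\xi_0,G_0^{-1}\xi_0}$. Substituting \eqref{eq:update} and applying Cauchy--Schwarz,
\[
B^2\le(1+\eps)(\varsigma^2+\sqrt\eps\,\varsigma B),\qquad\text{so}\qquad B\le(1+\eps)(1+\sqrt\eps)\varsigma.
\]

\item \emph{Out of sample error.} We have $G^{-1}z_0=u-G^{-1}\xi_0/n$ and $\lambda\|G^{-1}\xi_0\|_H^2\le\ip{\xi_0,G_0^{-1}\xi_0}$. Lemma~\ref{l:exch}(d) gives $|G^{-1}\xi_0/n|_\ins\le\sqrt\eps\,\varsigma$. By Lemma~\ref{l:exch}(a) and (c),
\[
|u_0|_\out\le(1+\eps)(B+\sqrt\eps\,\varsigma)\le(1+\eps)^3(1+2\sqrt\eps)v.
\]

\item \emph{Oracle form.} The quadratic $\alpha\mapsto\|\alpha-\alpha_0\|_2^2+\lambda\|\alpha\|_H^2$ is minimized at $\alpha_\lambda$, and exceeds its minimum by $\|\alpha-\alpha_\lambda\|_\lambda^2$. Evaluate it at $\tilde\alpha$.\qedhere
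\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:source}]
The first order condition for $\alpha_H$ is $T\alpha_H=\E\{\phi^{(m)}(W)\}$, so $\alpha_\lambda=T_\lambda^{-1}T\alpha_H$. Hence $\|\alpha_\lambda\|_H^2\le\|\alpha_H\|_H^2\le\kappa^{c-1}R^2$, and
\[
\|\alpha_\lambda-\alpha_H\|_\lambda^2=\lambda^2\ip{g,T^{c-1}T_\lambda^{-1}g}\le R^2\lambda^c,
\]
because $x^{c-1}\lambda^{2-c}\le x+\lambda$ for $x\ge0$. Combine these bounds with Theorem~\ref{thm:upper} and \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:linear}]
Keep the notation above; constants are now absolute. Let $\bar u_0=T_\lambda^{-1}z_0$, $\bar u=T_\lambda^{-1}z$, $r_0=u_0-\bar u_0$, and $r=u-\bar u$. Write $|f|=|f|_\ins+|f|_\out$, so that $|\bar u_0|=2v$. The quantity to bound is $x=|r_0|_\out=|r_0|_\ins$.
\begin{enumerate}
\item \emph{Effect of the added observation.} Lemma~\ref{l:exch}(d) gives $|\bar u-\bar u_0|\le2\sqrt\eps\,v$. By \eqref{eq:update},
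\[
r-r_0=n^{-1}(G_0^{-1}-T_\lambda^{-1})\xi_0-n^{-1}u(W_0)G_0^{-1}\phi_0.
\]
By Lemmas~\ref{l:exch}(d) and~\ref{l:resolvent}, the two terms have squared norms at most $12\eps^2v^2$ and $\eps^2B^2$, in either norm. Hence $|r-r_0|\lesssim\eps v$.

\item \emph{Cancellation.} We have $Gr=T\bar u-n^{-1}\sum_{i=0}^n\bar u(W_i)\phi_i$. By symmetry, $\E\ip{r,Gr}=\Gamma(r,\bar u)$, where
\[
\Gamma(f,g)=\E\ip{f,Tg}-(1+1/n)\E\{f(W_0)g(W_0)\}.
\]
This form is bilinear and bounded by $2|f||g|$. By independence, $\Gamma(r_0,\bar u_0)=-n^{-1}\E\ip{r_0,T\bar u_0}\le\eps xv$. Lemma~\ref{l:exch}(b) now gives
\[
|r|_\ins^2\le\Gamma(r_0,\bar u_0)+\Gamma(r_0,\bar u-\bar u_0)+\Gamma(r-r_0,\bar u)\lesssim\sqrt\eps\,xv+\eps v^2.
\]

\item \emph{Conclusion.} Since $x\le|r|_\ins+|r-r_0|$, it follows that $x^2\lesssim\sqrt\eps\,xv+\eps v^2$. As $x$ is finite, $x^2\lesssim\eps v^2$.\qedhere
\end{enumerate}
\end{proof}

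\section{Proofs deferred from Section~\ref{sec:minimax}}\label{app:minimax}

\subsection{Polynomial decay}

\begin{proof}[Proof of Corollary~\ref{c:poly}]
(a) The lower bound follows from $\cD(J)\ge J$. If $\cD(J)\lesssim J$, the choice $J\asymp n^{1/(bc+1)}$ matches it. Conversely, suppose $\rho_n\lesssim n^{-bc/(bc+1)}$. The minimizer $J_n$ then satisfies $J_n\ge c_2n^{1/(bc+1)}$ for some $c_2>0$, and $\cD(J_n)\lesssim n^{1/(bc+1)}$. Given $J$, take $n=\lceil(J/c_2)^{bc+1}\rceil$ to get $\cD(J)\le\cD(J_n)\lesssim J$.

(b) Minimizing $J^{-bc}+J^a/n$ gives the order of $\rho_n$. Clearly $a\ge1$. Assumption~\ref{a:rkhs} gives $\sum_j\eta_j(1+\|M\varphi_j\|_\nu^2)<\infty$, so $\eta_J\cD(J)\to0$ by Kronecker's lemma. Thus $a<b$. Let $J=\lceil\lambda^{-1/b}\rceil$ and split the sum in Lemma~\ref{l:change} into dyadic blocks:
\[
\cN(\lambda)+\cN^{(m)}(\lambda)\lesssim J^a+\lambda^{-1}\sum_{i\ge0}(2^iJ)^{a-b}\lesssim\lambda^{-a/b}.
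\]
The stated penalty has $n\lambda\ge1$, so $\eps$ is bounded. Lemma~\ref{l:change} supplies the source condition, and Corollary~\ref{c:source} completes the proof.
\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Proposition~\ref{p:counter}]
In each case $\nu$ is uniform.

(a) On $\{0,1\}\times\T$, let $k=1_{d=d'}k_d(x,x')$, where $k_1$ and $k_0$ are periodic Sobolev kernels of orders $b/2$ and $\sigma'\ge b/2$. Then $\eta_j\asymp j^{-b}$. Since $H$ is dense in the continuous functions, $\alpha_H=\alpha_0$ under every $P$, and mean square continuity forces $0<\pi_0<1$. Thus $|\alpha_0|\le B=\sqrt\kappa R$. It follows that $\pi_0\in[1/B,1-1/B]$, and one may take $\bar M=2B$.

Run KRRR with the kernel $1_{d=d'=0}k_0(x,x')$. Its target is $1_{d=0}\alpha_0$, with norm at most $R$. For any orthonormal basis $(f_j)$ of its RKHS, $\cN(\lambda)\le\sum_j\min(1,\|f_j\|_\infty^2/\lambda)$. The trigonometric basis gives $\cN(\lambda)\lesssim\lambda^{-1/(2\sigma')}$ under every $P$. Corollary~\ref{c:source} with $c=1$ then gives risk $O\{n^{-2\sigma'/(2\sigma'+1)}\}$ on the arm $d=0$.

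Clip the estimate to $[-B,-B/(B-1)]$. By \eqref{eq:ate}, the map $y\mapsto y/(1+y)$ sends $\alpha_0(0,x)$ to $\alpha_0(1,x)$, and it is Lipschitz on that interval. Overlap makes the covariate distributions of the two arms comparable, so the same rate holds on the arm $d=1$. Take $\sigma'$ large.

(b) On $\{0,1\}\times\T$, use the spectrum $\eta(\omega)=\ip\omega^{-b}$ for odd $\omega$ and $\eta(\omega)=e^{-|\omega|}$ for even $\omega$. Then $\eta_j\asymp j^{-b}$ and $1\in H^c$. The proofs of Lemmas~\ref{l:kernels} and~\ref{l:formulas}(a) give Assumptions~\ref{a:space}(iii) and~\ref{a:formula}.

Let $o=\alpha_0(1,\cdot)-1$ and $\bar o=o(\cdot+1/2)$. These functions are continuous with values in $[1/4,4]$. By \eqref{eq:ate}, both $o$ and $1/o$ have bounded RKHS norm. The functions $U=o+\bar o$ and $V=1/o+1/\bar o$ contain only even frequencies, so their Fourier coefficients are $O(e^{-|\omega|/2})$. Truncating and rounding, each is uniformly within $1/n$ of one of $\exp\{O(\ln^2n)\}$ trigonometric polynomials of degree $O(\ln n)$. Call the approximations $\tilde U$ and $\tilde V$.

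Now $(o-\bar o)^2=U^2-4U/V$. Hence $Q=\tilde U^2-4\tilde U/\tilde V$ is uniformly within $C/n$ of $(o-\bar o)^2$, for some $C$. The set $\{Q>C/n\}$ is the positivity set of a trigonometric polynomial of degree $O(\ln n)$, so it consists of $O(\ln n)$ arcs. On each arc $o-\bar o$ has constant sign, and equals $\pm Q^{1/2}+O(n^{-1/2})$. Elsewhere it is $O(n^{-1/2})$. Enumerating the signs and using $2o=U+(o-\bar o)$, the possible propensity scores $\pi_0=1/(1+o)$ have a uniform $O(n^{-1/2})$ net of size $\exp\{O(\ln^2n)\}$. Its members may be clipped to $[1/5,4/5]$.

With a bounded response, least squares over $N$ uniformly bounded candidates has expected squared $L_2$ error at most a constant times the sum of the best candidate's squared error and $(1+\ln N)/n$ \citep[Theorem 7.1]{gkkw}. Regressing $D$ on $X$ over the net therefore estimates $\pi_0$, and hence $\alpha_0$, with risk $O(n^{-1}\ln^2n)$.

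(c) Fix an integer $l\ge2$ and $b'>\max(b,2l+1)$. On $\T^2$, use the spectrum $\ip{\omega_1}^{-b}\ip{\omega_2}^{-b'}$. The number of eigenvalues above a small $\lambda$ has order $\lambda^{-1/b}$, since $\sum_{\omega_2}\ip{\omega_2}^{-b'/b}<\infty$. Thus $\eta_j\asymp j^{-b}$, and Lemma~\ref{l:kernels} gives Assumption~\ref{a:space}.

Let $Mf=f\circ t-f$, where $t$ swaps the coordinates. Under a density $q$, the function $o=1+\alpha_0=(q\circ t)/q$ takes values in $[1/4,4]$ and satisfies $o=1/(o\circ t)$. By Cauchy--Schwarz on its Fourier series, $o$ has $l$ continuous, uniformly bounded derivatives in $x_2$. The identity gives the same in $x_1$. So $\alpha_0$ lies in a fixed ball of the isotropic Sobolev space of order $l$. Corollary~\ref{c:source} with that kernel gives risk $O\{n^{-l/(l+1)}\}$. Take $l$ large.
\end{proof}

\subsection{Causal functions}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
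Since $F=\min\{(n/h)^{1/(2s+p)},n^{1/(2s+p-1)}\}$, the claimed rate equals $F^p/(nh)$, and $F\to\infty$. Because $p\ge2$, we have $\eps\lesssim F^{2\sigma}/n\le F^{1-p}\le1/F$. Lemma~\ref{l:change}, mean square continuity, and \eqref{eq:V} give $\cV(\lambda)\lesssim F^p$.
\begin{enumerate}
\item \emph{Norm comparisons.} Uniformly over $\cP$,
\[
\|f\|_\lambda^2\asymp\sum_{d,\omega}\{1+(\ip\omega/F)^{2\sigma}\}|\hat f(d,\omega)|^2,
\]
where $\hat f$ denotes Fourier coefficients. Cauchy--Schwarz in $\omega$ gives $\|f\|_\infty^2\lesssim F^p\|f\|_\lambda^2$. Parseval's identity in $(x_2,\dots,x_p)$ and Cauchy--Schwarz in $\omega_1$ give $\sup_{d,x_1}\int f^2\,\mathrm dx_2\cdots\mathrm dx_p\lesssim F\|f\|_\lambda^2$. Therefore
\[
\|\ell_hf\|_2^2\lesssim\Lambda\|f\|_\lambda^2,\qquad\Lambda=h^{-2}\min(1,hF)=\frac{F^{2s+p}}{nh}\le\frac Fh.
\]

\item \emph{Upper bound.} In the notation of Appendix~\ref{app:upper}, $\tilde\alpha-\alpha_0=(\alpha_\lambda-\alpha_0)+\bar u_0+r_0$. Corollary~\ref{c:source} and Proposition~\ref{p:linear} give
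\[
\|\ell_h(\alpha_\lambda-\alpha_0)\|_2^2\lesssim\Lambda F^{-2s}=\frac{F^p}{nh},\qquad
\E\|\ell_hr_0\|_2^2\lesssim\Lambda\eps\frac{F^p}n\lesssim\frac{F^p}{nh}.
\]
For the linear term, let $f_w=T_\lambda^{-1}\phi(w)$. Then $\|f_w\|_\lambda^2=\sup_{\|f\|_\lambda\le1}f(w)^2\lesssim F^p$. By mean square continuity and boundedness of $\alpha_\lambda$,
\[
\E\{\bar u_0(w)^2\}=n^{-1}\mathrm{var}\{m(W,f_w)-\alpha_\lambda(W)f_w(W)\}\lesssim F^p/n.
\]
Since $\|\ell_h\|_2^2\lesssim1/h$, it follows that $\E\|\ell_h\bar u_0\|_2^2\lesssim F^p/(nh)$.

\item \emph{Lower bound.} Apply Lemma~\ref{l:two} with the given $j_0$. The continuous function $|\Delta|$ is bounded below near $w^*=(d^*,x^*)$. Let $\psi$ be smooth, supported in $(-1/2,1/2)^p$, and positive on $[-1/4,1/4]^p$. For a small constant $c_3>0$, take
\[
e_z(d,x)=1_{d=d^*}F^{p/2}\psi\{F(x-x^*)-z\},
\]
where $z\in\mathbb Z^p$ has $|z_1|\le hF/4$ and $|z_i|\le c_3F$ for $i\ge2$. After normalizing $\psi$, these functions are orthonormal. For large $n$ they are supported where $|\Delta|\gtrsim1$. Their number is $N\asymp\max(1,hF)F^{p-1}$.

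Since $M^*$ is bounded on $H^c$, we have $\sum_z(\|e_z\|_c^2+\|M^*e_z\|_c^2)\lesssim NF^{2s}\asymp n$. Disjoint supports give $\|\sum_z|e_z|\|_\infty^2\lesssim F^p\le n$. So Proposition~\ref{p:lower} applies with $S\asymp n$.

Consider the box around the center of $e_z$ with half width $\min(h,1/F)/4$ in $x_1$ and $1/(4F)$ in the other coordinates. On it, $|\ell_h|\gtrsim1/h$ and $e_z^2\gtrsim F^p$. Hence
\[
\sum_z\|\ell_h\Delta e_z\|_\nu^2\gtrsim Nh^{-2}\min(1,hF)\asymp F^p/h.
\]
Proposition~\ref{p:lower} and \eqref{eq:two} give the lower bound $F^p/(nh)$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs deferred from Section~\ref{sec:proof}}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{l:two}]
If $M^*\varphi_j=\alpha_\nu\varphi_j$ for every $j$, then $Mf-\alpha_\nu f$ is orthogonal to a basis of $L_2(\nu)$, and the formula is trivial. So $j_0$ exists. By Assumption~\ref{a:space}(i), $H^c$ is a unital Banach algebra under an equivalent norm. Its invertible elements form an open set, on which inversion is continuous. Hence $q_1$ is invertible for small $t$, and $\alpha_{q_1}\to\alpha_\nu$ in $H^c$ as $t\to0$. Finally, $A_0g-A_1g=(\alpha_{q_1}-\alpha_{q_0})g$, and \eqref{eq:perturb} gives the expression for $\Delta$.
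\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Let $(q,A)$ be the pair $(q_i,A_i)$ attaining the maximum. Let $\delta\in(0,1/672]$ be a constant chosen below, and set
\[
\tau=\delta S^{-1/2},\qquad\varsigma^2=\tau^2\sum_j\|\ell Ae_j\|_\nu^2.
\]
If $\varsigma=0$ there is nothing to prove. Draw $\vartheta_1,\dots,\vartheta_N$ independently from the density $\tau^{-1}\cos^2\{\pi x/(2\tau)\}$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2$. Let $g=\sum_j\vartheta_je_j$. Then $\|g\|_\infty\le\delta$, so $3/4\le q+g\le5/4$. Draw the data from $P_\vartheta$, whose density is proportional to $q+g$ and lies in $[3/5,5/3]$. Probabilities below refer to the joint law of $\vartheta$ and the data. Put $U=\ell Ag$.
\begin{enumerate}
\item \emph{Membership in the class.} The map $(g,g')\mapsto(M^*q+g')/(q+g)$ from $H^c\times H^c$ to $H^c$ is continuous at the origin, and $\|\alpha_q\|_c<R$. So there is $\varrho>0$, valid for both bases, such that $\|g\|_c^2+\|M^*g\|_c^2\le\varrho^2$ implies $P_\vartheta\in\cP$. The left side has mean at most $\tau^2S=\delta^2$. Therefore $\Pb(P_\vartheta\notin\cP)\le\delta^2/\varrho^2$.

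\item \emph{Van Trees inequality.} Fix $y\in\mathbb R^N$. Let $Z$ be the derivative of the joint log density with respect to $\vartheta$, in direction $y$. The score of one observation is the centered version of $\sum_jy_je_j/(q+g)$. By orthonormality, its variance is at most $(4/3)^2|y|^2\le2|y|^2$. Since $n\tau^2\le1$,
\[
\E(Z^2)\le(\pi^2/\tau^2+2n)|y|^2\le12|y|^2/\tau^2.
\]
The prior vanishes on the boundary of its support. For any square integrable statistic $\hat t$, integration by parts thus gives $\E\{(\hat t-y^\top\vartheta)Z\}=|y|^2$. By Cauchy--Schwarz, $\E(\hat t-y^\top\vartheta)^2\ge\tau^2|y|^2/12$. Each coefficient $\ip{U,\varphi_l}_\nu$ has the form $y^\top\vartheta$, with $y_j=\ip{\ell Ae_j,\varphi_l}_\nu$. Summing over $l$, every estimator $\bar U$ satisfies
\begin{equation}\label{eq:vt}
\E\|\bar U-U\|_\nu^2\ge\varsigma^2/12.
\end{equation}

\item \emph{From expectation to probability.} The $\vartheta_j$ are independent, symmetric, and bounded by $\tau$. Expanding the fourth power gives $\E\|U\|_\nu^4\le3\varsigma^4$. Given an estimator $\hat U$, define
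\[
\bar U=\hat U\,1(\|\hat U\|_\nu\le37\varsigma),\qquad
\mathcal E=\{\|\hat U-U\|_\nu\ge\varsigma/7,\ \|U\|_\nu\le36\varsigma\}.
\]
Split the expectation in \eqref{eq:vt} into three parts. Where $\|U\|_\nu>36\varsigma$, we have $\|\bar U-U\|_\nu\le3\|U\|_\nu$, which contributes at most $27\varsigma^2/36^2=\varsigma^2/48$. On $\mathcal E$, we have $\|\bar U-U\|_\nu\le73\varsigma$. On the remaining event $\bar U=\hat U$, which contributes at most $\varsigma^2/49$. Hence $\Pb(\mathcal E)\ge c_0:=1/(24\cdot73^2)$.

\item \emph{Back to the representer.} Take $\hat U=q(\hat\beta-\ell\alpha_q)$. By \eqref{eq:perturb},
\[
q(\hat\beta-\ell\alpha_{q+g})=\hat U-U+\frac{g}{q+g}U.
\]
On $\mathcal E$, the right side has norm at least $\varsigma/7-48\delta\varsigma\ge\varsigma/14$. Since $q\le9/8$, this gives $\|\hat\beta-\ell\alpha_{q+g}\|_\nu\ge\varsigma/16$. Choose $\delta$ so that $\delta^2/\varrho^2\le c_0/2$. With joint probability at least $c_0/2$, this error occurs and $P_\vartheta\in\cP$. Hence it has probability at least $c_0/2$ under some $P_\vartheta\in\cP$. Take $c_1=\min(c_0/2,\delta^2/256)$.\qedhere
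\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:change}]
The operator inequalities follow from the density bounds. They imply $(T+\lambda)^{-1}\preceq2(T_\nu+\lambda)^{-1}$, so
\[
\cN(\lambda)+\cN^{(m)}(\lambda)\le4\,\mathrm{Tr}\{(T_\nu+\lambda)^{-1}(T_\nu+T_\nu^{(m)})\}.
\]
Evaluate the trace in the basis $(\eta_j^{1/2}\varphi_j)$. For $k_J$, the same computation has weights $\eta_j^c/(\eta_j^c+\lambda)\le1$ and stops at $j=J$.

Finally, $\alpha_0=T_\nu^{(c-1)/2}g_0$ with $\|g_0\|_H\le R$. The L\"owner--Heinz inequality states that $x\mapsto x^{c-1}$ is operator monotone for $c\in[1,2]$, so $T_\nu^{c-1}\preceq2T^{c-1}$. By Douglas's factorization lemma, $T_\nu^{(c-1)/2}=T^{(c-1)/2}V$ for an operator $V$ of norm at most $\sqrt2$. Take $g=Vg_0$.
\end{proof}

\end{document}
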